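# Lower Bounds for the Odd Cycle Program One Edge Away from a t-perfect Graph and for Packing Programs with Gap One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eisenbrand, Funke, Garg and Könemann compute a maximum stable set of a t-perfect graph in two steps. An approximate fractional cover gives the exact value of the odd cycle linear program, and this value is then used as a counting oracle. We prove limits on both steps. First, on graphs that become t-perfect when one edge is deleted, solving the odd cycle program exactly is as hard as general linear programming. Second, consider packing programs with a 0/1 matrix and a polynomial time minimum ratio oracle. If the fractional and integral optima of every subinstance differ by less than one, an optimal packing can be found in polynomial time. We show that if they differ by at most one, it is NP-hard to find a packing within $n^{1/4}/3$ elements of the optimum.

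## 1 Introduction

Let $U$ be a set of $n$ elements and let $\mathcal S$ be a family of subsets of $U$ with positive costs $c_S$. We assume that $\mathcal S$ contains the singletons, each of cost 1. The associated *packing program* is

$$
(1.1)\qquad \max\ \sum_{u\in U}y_u\quad\text{subject to}\quad y(S)\le c_S\ \ (S\in\mathcal S),\qquad y\ge 0 .
$$

A *packing* is a set $I\subseteq U$ whose characteristic vector is feasible. A *cover* is a feasible dual solution, that is, a choice of multipliers $x_S\ge0$ with $\sum_{S\ni u}x_S\ge1$ for all $u$. Its cost is $\sum_S c_Sx_S$.

For $X\subseteq U$, let $\nu(X)$ be the largest size of a packing inside $X$, and let $\nu^*(X)$ be the maximum of $y(X)$ over (1.1). The *gap* of the program is

$$
(1.2)\qquad \max_{X\subseteq U}\ \bigl(\nu^*(X)-\nu(X)\bigr).
$$

The family $\mathcal S$ may be exponentially large. It is accessed through a *ratio oracle*, which takes a nonzero vector $r\ge0$ and returns a set minimizing $c_S/r(S)$, together with its cost.

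In the *odd cycle program* of a graph $G$, the sets are the vertices and edges, of cost 1, and the odd cycles $C$, of cost $(|C|-1)/2$. We use simple cycles, since the inequalities of closed odd walks are implied. The packings are the stable sets, and we write $\nu(G)$ and $\nu^*(G)$ for the two optima. The graph is *t-perfect* [2] if the feasible region is integral, and then the gap is zero.

Eisenbrand, Funke, Garg and Könemann [5, Theorem 2.1] show that a greedy procedure finds a cover within a factor $1+\alpha$ of optimal with $O(n\log n/\alpha^2)$ oracle calls. For a t-perfect graph and $\alpha=1/n$, rounding the cost of this cover solves the linear program exactly. Such values, computed for subgraphs, then lead to a maximum stable set. They propose this as a general approach to packing problems with exponentially many constraints.

The second step needs less than integrality. If the gap is at most $1-1/n$, then $\alpha=1/(2n^2)$ determines every $\nu(X)$. If it is merely less than one, the ellipsoid method gives $\nu(X)=\lfloor\nu^*(X)\rfloor$. In both cases, deleting elements for as long as $\nu$ does not drop leaves a maximum packing.

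**1.1 Main results.** Section 2 concerns the exact solution of the linear program. We encode any system of linear equations over the unit cube, of encoding length $L$, in the unweighted odd cycle program of a graph $G$ with $O(L)$ vertices. This graph has an edge $e$ such that $G-e$ is t-perfect (Theorem 2.1). On such graphs it is P-hard to decide whether $\nu^*(G)=\nu(G)$, and the difference can be positive but exponentially small. A combinatorial polynomial algorithm that solves the program exactly on these graphs would thus give one for all of linear programming.

Section 3 concerns the counting oracle. We construct programs (1.1) with integer costs and a polynomial time ratio oracle for which, under the promise of gap at most one, it is NP-hard to find a packing of size $\nu(U)-n^{1/4}/3$ (Theorem 3.1). Unless $\mathrm P=\mathrm{NP}$, the achievable additive error therefore jumps from zero to a power of $n$ exactly when the gap reaches one. These programs do not come from graphs.

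Section 4 complements this. With gap at most one, an additive error of $O(n/\log n)$ can be achieved in polynomial time. This order is optimal for algorithms that see the program only through the oracle.

**1.2 Related work.** Itai [12] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [3] made the reduction nearly linear. Trevisan and Xhafa [15] proved that positive linear programming is P-complete. Průša and Werner [13] showed that the relaxations of several NP-hard problems are as hard as general linear programming. The new point of Section 2 is that this happens a single edge away from an integral polytope, with unit weights, on graphs whose stable set problem is easy. Our preprocessing follows [12, 13], and our chain of two-way choices is borrowed from Even, Itai and Shamir [6].

Feige and Jozeph [7] showed that, unless all total NP search problems are easy, some relaxations cannot be rounded efficiently up to their integrality gap. That statement does not control the subinstances, on which self-reduction relies. Carr, Haddadan and Phillips [1] round relaxations whose gap is bounded for all nonnegative objectives, with a loss that compounds over the variables.

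The work closest to Sections 3 and 4 is that of Golovnev, Guo, Peters and Stephens-Davidowitz [11]. For arbitrary functions on $\{0,1\}^n$, they show that $Q$ calls to a factor-$\gamma$ estimator yield a factor of about $\gamma^{n/\log Q}$ and no better. Section 4 is a counterpart of their black-box theorem for packing programs. Theorem 3.1 applies to all polynomial time algorithms, and its oracle is itself efficient. Its proof uses polynomial secret sharing [14] and the idea of encoding an NP witness so that part of the encoding determines it [9].

## 2 Solving the odd cycle program one edge away from t-perfection

We first note that the stable set problem remains within reach of the method of [5]. Suppose $G-e$ is t-perfect and $v$ is an end of $e$. Since t-perfection is hereditary [5, Lemma 4.1], every induced subgraph avoiding $v$ is t-perfect.

Let $y$ be feasible and let $v\in X$. Deleting $v$ gives $y(X)\le\nu(X)+y_v$. Deleting $v$ and its neighbors gives $y(X)\le \nu(X)+(n-1)(1-y_v)$. Hence the gap is at most $1-1/n$. The difficulty below lies entirely in the fractional part of $\nu^*$.

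**2.1 From linear systems to matchings with conflicts.** A *partition system* has nonnegative variables, and each of its equations requires a nonempty set of at most three variables to sum to 1. Every variable occurs in some equation. The following reduction is standard.

LEMMA 2.1. *An integer system $Cx=d$, $0\le x\le1$, of encoding length $L$ can be turned, in logarithmic space, into a partition system of size $O(L)$. For some $K=O(L)$, the solutions of the partition system project exactly onto the vectors $2^{-K}x$ with $x$ a solution of the given system.*

*Proof.* With a new variable $w$, the equations $u+w=1$, $v+w=1$ express $u=v$. Likewise $u+v+w=1$, $s+w=1$ express $u+v=s$. We can therefore copy, add and double values in $[0,1]$. The equations $o=1$ and $o+w=1$ provide the constants 1 and 0.

Choose $K=O(L)$ such that $2^K$ exceeds the sum of the absolute values of all entries of $C$ and $d$. A chain of $K$ doublings ending in $o$ forces its first variable $\xi_0$ to equal $2^{-K}$. Represent $2^{-K}x_i$ by a variable $\xi_i$, and impose $\xi_i+\xi_i'=\xi_0$.

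Write each given equation as an equality of two nonnegative integer combinations of $\xi_0,\xi_1,\dots$. Build both sides by doubling and adding, according to the binary digits of the coefficients. By the choice of $K$, no intermediate value exceeds 1. ∎

Let $H$ be a bipartite multigraph with sides $\Sigma$ and $T$, both of size $W$, and edge set $A$. Let $\Pi_1,\dots,\Pi_m$, $m\ge1$, be disjoint pairs of edges. For $0\le\eta\le1$ consider the system

$$
(2.3)\qquad p\ge0,\qquad p(\delta(v))=1\ \ (v\in\Sigma\cup T),\qquad p(\Pi_j)\le1+\eta\ \ (1\le j\le m),
$$

where $\delta(v)$ is the set of edges at $v$.

We express a partition system with variables $\xi_i$ in this form.

- For a variable with $k$ occurrences, take a cycle of $2k$ edges. The degree equations force values on it that alternate between some $\xi_i\in[0,1]$ and $1-\xi_i$.
- For an equation $h$, take two vertices and join them by one path of three edges for each variable $i$ in the equation. The values on this path are $\pi_{hi},\,1-\pi_{hi},\,\pi_{hi}$, where $\pi_h$ is an arbitrary probability vector.
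- Pair the first edge of this path with an unused cycle edge of value $1-\xi_i$. Pair its middle edge with an unused cycle edge of value $\xi_i$.

The pair constraints now say exactly that

$$
(2.4)\qquad |\pi_{hi}-\xi_i|\le\eta\quad\text{for every occurrence }(h,i).
$$

For $\eta=0$ this is the partition system. For $\eta=1/2$ it is always solvable, by taking all $\xi_i=1/2$.

**2.2 The graph.** From $H$ and the pairs we construct $G$ as follows.

1. Replace each edge $a=\sigma\tau$ of $H$, where $\sigma\in\Sigma$, by a path $\sigma\,a^-a^+\tau$. We call $a^-a^+$ the *rung* of $a$.
2. Add a stable set $Z$ of $W$ vertices, each adjacent to all of $\Sigma\cup T$.
3. Add a vertex $b_0^+$ and, for $1\le j\le m$, an edge $b_j^-b_j^+$ on two new vertices. For each $a\in\Pi_j$ add the edges $b_{j-1}^+a^-$ and $a^+b_j^-$.
4. Add the edge $e=b_0^+b_m^+$.

Write $A^\pm$ and $B^\pm$ for the sets of vertices $a^\pm$ and $b_j^\pm$, and put $\kappa=W+|A|+m$.

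Two kinds of odd cycles will matter. A *pentagon* is a cycle $z\,\sigma\,a^-a^+\tau$ with $z\in Z$, and it costs 2. A *tour* passes through $e$, all of $B^-\cup B^+$, and one rung of each pair. It has $4m+1$ vertices and costs $2m$.

LEMMA 2.2. *The graph $G-e$ is t-perfect.*

*Proof.* The graph $G-e-Z$ is bipartite, with sides $\Sigma\cup A^+\cup B^+$ and $T\cup A^-\cup B^-$. Fonlupt and Uhry [8] proved that a graph is t-perfect if deleting one vertex makes it bipartite.

Let $y$ be feasible for $G-e$, and choose $z\in Z$ with $y_z$ largest. After deleting $Z-z$, the restriction of $y$ is the expectation of a random stable set. Whenever this set contains $z$, add each $z'\in Z-z$ with probability $y_{z'}/y_z$. The set stays stable, and its expectation is now $y$. ∎

LEMMA 2.3. *If $p$ satisfies (2.3), then $G$ has a cover of cost $\kappa+\eta$ in which the pentagons through the rung of $a$ have total multiplier $p_a$. If $\eta=0$ and $p$ is integral, the cover can be chosen integral.*

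*Proof.* Fix a bijection $\sigma\mapsto z_\sigma$ from $\Sigma$ to $Z$. For $a=\sigma\tau$ give the pentagon $z_\sigma\sigma a^-a^+\tau$ the multiplier $p_a$. This covers $\Sigma\cup T\cup Z$ at cost $2W$.

Since $2-p(\Pi_j)\ge1-\eta$, we can choose $0\le f_a\le1-p_a$ with $f(\Pi_j)=1-\eta$ for all $j$, and with $f_a=0$ for unpaired edges. A tour chooses its rung in each pair independently. Hence there are tours of total multiplier $1-\eta$ that put load $f_a$ on each rung.

Finally give each rung the multiplier $1-p_a-f_a$. Give each edge $b_j^-b_j^+$ and the singleton $b_0^+$ the multiplier $\eta$. Every vertex is now covered, at total cost

$$
2W+2m(1-\eta)+\bigl(|A|-W-m(1-\eta)\bigr)+m\eta+\eta=\kappa+\eta .
$$

In the integral case choose $f$ integral. ∎

LEMMA 2.4. *We have $\nu(G)\ge\kappa$. In any cover of cost $\kappa$, the total multipliers $p_a$ of the pentagons through the rungs satisfy (2.3) with $\eta=0$.*

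*Proof.* Put $R^-=A^-\cup B^-$ and $R_j=(A^+\cup B^+)-b_j^+$ for $j\in\{0,m\}$. A stable set *misses* an edge if it contains neither end. Each set in the following table is stable and has size $\kappa$.

| Stable set | Edges missed |
|---|---|
| $T\cup R^-$ | $e$ and the $Z$–$\Sigma$ edges |
| $Z\cup R^-$ | $e$ and the $A^+$–$T$ edges |
| $\Sigma\cup R_0$ | the $b_0^+$–$A^-$ edges and the $Z$–$T$ edges |
| $Z\cup R_0$ | the $b_0^+$–$A^-$ edges and the $\Sigma$–$A^-$ edges |

Together with the stable set $Z\cup R_m$, also of size $\kappa$, they contain every vertex.

Take a cover of cost $\kappa$, and call a set *used* if its multiplier is positive. By complementary slackness, every vertex is covered exactly once, and every used set $S$ meets each of the five stable sets in exactly $c_S$ vertices. This has three consequences:

- No singleton is used, because the first and third stable sets are disjoint.
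- No edge listed in the table is used.
- A used odd cycle contains exactly one edge from each row, because a stable set with $(|C|-1)/2$ vertices on $C$ touches $|C|-1$ of its edges.

All edges at $b_0^+$ are listed, so a used set through $b_0^+$ is a cycle. By the third row, it contains $e$ and exactly one $b_0^+$–$A^-$ edge. It can then contain no other listed edge, so it avoids $\Sigma\cup T\cup Z$ and is a tour. The tours therefore have total multiplier 1. They already cover $B^-\cup B^+$ once, so no other used set meets these vertices.

A used edge must now be a rung. A used cycle other than a tour has exactly one edge of each of the types $Z$–$\Sigma$, $A^+$–$T$, $Z$–$T$ and $\Sigma$–$A^-$. Its remaining edges are rungs. The ends of a rung have degree two in $G-(B^-\cup B^+)$, so the cycle has exactly one rung and is a pentagon.

Only pentagons cover $\Sigma\cup T$, which gives the degree equations. The two vertices $a^-$ with $a\in\Pi_j$ receive total coverage 2, of which 1 comes from tours. Hence $p(\Pi_j)\le1$. ∎

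THEOREM 2.1. *Given an integer system $Cx=d$, $0\le x\le1$, of encoding length $L$, one can construct in logarithmic space a graph $G$ with $O(L)$ vertices, an edge $e$ with $G-e$ t-perfect, and a maximum stable set of $G$. The system is solvable if and only if $\nu^*(G)=\nu(G)$. In that case an explicit linear map sends the optimal covers of $G$ onto the solutions of the system.*

*Proof.* Apply Lemma 2.1 and the two constructions above. Since (2.4) is solvable for $\eta=1/2$, Lemmas 2.3 and 2.4 give $\kappa\le\nu(G)\le\nu^*(G)\le\kappa+1/2$. Thus $\nu(G)=\kappa$, and $T\cup R^-$ is a maximum stable set.

The same lemmas with $\eta=0$ give the equivalence and the map. The value $x_i$ is $2^K$ times the total multiplier of the pentagons through a rung that represents $\xi_i$. ∎

COROLLARY 2.1. *There is a constant $c>0$ such that the following hold for graphs that become t-perfect when one edge is deleted.*

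*(a) Deciding whether $\nu^*(G)=\nu(G)$ is P-hard under logarithmic space reductions.*

*(b) For infinitely many $n$, some such graph on $n$ vertices has $0<\nu^*(G)-\nu(G)\le2^{-cn}$.*

*(c) For infinitely many $n$, some such graph on $n$ vertices has $\nu^*(G)=\nu(G)$, while every nonnegative integer vector that scales to an optimal cover has entries summing to at least $2^{cn}$.*

*(d) Deciding whether an integral cover of cost $\nu(G)$ exists is NP-hard, even if $\nu^*(G)=\nu(G)$.*

*Proof.* For (a), linear feasibility is P-hard [4]. The usual encoding of a Boolean circuit needs only variables and slacks in $[0,1]$.

For (b) and (c), take the partition system of size $O(K)$ that forces $o=1$ and $\xi_0=2^{-K}$. In every optimal cover of its graph, some pentagon has a positive multiplier of at most $2^{-K}$, while the tours have total multiplier 1. This proves (c).

Now add the equation $\xi_0+o=1$. The system becomes infeasible, so $\nu^*(G)>\kappa$. Giving the new equation the probability vector $(0,1)$ satisfies (2.4) with $\eta=2^{-K}$, so $\nu^*(G)\le\kappa+2^{-K}$. This proves (b).

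For (d), use one-in-three satisfiability with three distinct unnegated variables in each clause, which is NP-complete [10]. This is a partition system with the fractional solution $\xi\equiv1/3$. By Lemmas 2.3 and 2.4, it has a 0/1 solution exactly when an integral cover of cost $\kappa$ exists. ∎

By (c), a procedure that raises multipliers in equal steps and rescales at the end needs exponentially many steps to reach an optimal cover, however it chooses its sets.

## 3 Constructing a packing when the gap is one

We hide a satisfying assignment in the low coefficients of a polynomial. Deleting elements prescribes values of this polynomial, and a polynomial of lower degree permits a larger packing. Interpolation shows what size is always attainable. If a size larger by two is attainable, there are enough prescribed values to decode the assignment, and so the oracle can recognize this case.

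Let $\varphi$ be a Boolean formula with $t\ge7$ variables. Put $k=3t$ and $N=tk$, and take a prime $q$ with $N<q\le2N$. The universe consists of a set $B$ of $t$ elements and the *groups* $U_i=\{i\}\times\mathbb F_q$ for $1\le i\le N$. Thus $n=Nq+t\le19t^4$.

A polynomial $g\in\mathbb F_q[z]$ of degree less than $t+tk$ is *good* if its coefficients of $1,z,\dots,z^{t-1}$ form a 0/1 assignment satisfying $\varphi$. Its *level* $\lambda(g)$ is the largest $j\in\{0,\dots,t\}$ with $\deg g<t+(t-j)k$.

A *word* $a$ of length $m$ assigns symbols $a_i\in\mathbb F_q$ to $m$ of the indices $1,\dots,N$. Let $\mathrm{err}(g,a)$ count those indices at which $g(i)\ne a_i$. For $0\le s\le t$ define

$$
(3.5)\qquad \beta_0(m)=t+1-\lceil m/k\rceil,\qquad
\beta(a,s)=\max\Bigl\{\beta_0(m),\ \max_{g\text{ good}}\bigl(\min\{s,\lambda(g)\}-\mathrm{err}(g,a)\bigr)\Bigr\}.
$$

The inner maximum is omitted if no good polynomial exists. Note that $\beta_0(m)\ge1$.

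The program $\mathcal P_\varphi$ has the singletons at cost 1 and the groups at cost $q-1$. For each word $a$ of length $m\ge1$ and each $B'\subseteq B$, it also has the set

$$
(3.6)\qquad S(a,B')=B'\cup\bigcup_{i\in\mathrm{dom}\,a}\bigl(U_i-(i,a_i)\bigr)\quad\text{of cost}\quad m(q-1)+\beta(a,|B'|).
$$

**3.1 The ratio oracle.** Call a good $g$ *dominant* for $(a,s)$ if its term in (3.5) exceeds $\beta_0(m)$.

LEMMA 3.1. *A dominant polynomial has degree less than $m-2t$ and fewer than $t$ errors. There is at most one, and in polynomial time we can find it or determine that none exists. In particular, $\beta(a,s)$ is computable in polynomial time.*

*Proof.* The bound on the errors follows from $\lambda(g)\le t$ and $\beta_0(m)\ge1$. Dominance also gives $\lambda(g)\ge t+2-\lceil m/k\rceil$. Therefore $m>k$ and

$$
\deg g<t+(\lceil m/k\rceil-2)k<t+m-k=m-2t .
$$

Two polynomials of degree less than $m-2t$, each with at most $t$ errors, agree in at least $m-2t$ points and are equal. Reed–Solomon decoding [16] finds such a polynomial in polynomial time when it exists. We then test whether it is good and dominant. ∎

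LEMMA 3.2. *The program $\mathcal P_\varphi$ has a ratio oracle running in time polynomial in the encoding lengths of $\varphi$ and $r$, whether or not $\varphi$ is satisfiable.*

*Proof.* Singletons and groups are examined directly. For the sets (3.6), fix $m$, $s=|B'|$ and an integer $\gamma$ with $\beta_0(m)\le\gamma\le t$. Call a word $a$ of length $m$ *admissible* if $\beta(a,s)\le\gamma$. It suffices to maximize $r(S(a,B'))$ over admissible words for each such triple, and to compare the ratios of the sets found.

The best $B'$ consists of the $s$ elements of $B$ with the largest values of $r$. It remains to find an admissible word of largest *weight*

$$
\sum_{i\in\mathrm{dom}\,a}\bigl(r(U_i)-r(i,a_i)\bigr).
$$

Choose in each group a symbol with the least value of $r$, and then keep the $m$ groups that contribute most. This gives a heaviest word $a^\circ$ of length $m$. If it is admissible, we are done.

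Otherwise Lemma 3.1 yields a dominant $g$ for $(a^\circ,s)$ with

$$
\mathrm{err}(g,a^\circ)<u,\qquad\text{where } u=\min\{s,\lambda(g)\}-\gamma<t .
$$

Compute a heaviest word $a^*$ of length $m$ with $\mathrm{err}(g,a^*)=u$. Such words exist because $m>k>u$. This is a dynamic program over the groups that records the length and the number of errors. Each group is skipped, receives the symbol $g(i)$, or receives its best other symbol.

The word $a^*$ is admissible. Indeed, a good polynomial whose term exceeded $\gamma$ would be dominant for $(a^*,s)$. Both it and $g$ would have degree less than $m-2t$ and fewer than $t$ errors on $a^*$, so they would coincide. But the term of $g$ equals $\gamma$.

No admissible word $a$ is heavier than $a^*$. Admissibility gives $\mathrm{err}(g,a)\ge u$. Transform $a$ into $a^\circ$ by first replacing its symbols by the chosen best ones, and then exchanging its groups for those of $a^\circ$, one move at a time. No move lowers the weight, and each changes the number of errors by at most one. Some word in this sequence therefore has exactly $u$ errors, and it is at least as heavy as $a$. ∎

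**3.2 The gap and the large packings.** The *word of* a set $X\subseteq U$ is defined on the groups from which $X$ omits exactly one element, and it records the omitted symbols.

LEMMA 3.3. *If $\varphi$ is satisfiable, then $\mathcal P_\varphi$ has gap at most one and $\nu(U)=N(q-1)+t$.*

*Proof.* Let $X$ have word $a$ of length $m$. Put $s=|X\cap B|$ and $\Omega=\sum_i\min\{|X\cap U_i|,q-1\}$.

Cover the groups contained in $X$ by the sets $U_i$, and cover the groups with at least two omitted elements by singletons. What remains of $X$ is $S(a,X\cap B)$. It can be covered by singletons or, if $m\ge1$, by itself. Since $\beta_0(0)>s$, we obtain in all cases

$$
(3.7)\qquad \nu^*(X)\le\Omega+\min\{s,\beta(a,s)\}.
$$

Now let $g$ be good. Form $I\subseteq X$ by keeping $\min\{s,\lambda(g)\}$ elements of $X\cap B$, and by removing $(i,g(i))$ from each group in which $X$ omits at most one element. In every group, $I$ omits either exactly $(i,g(i))$ or at least two elements. So $I$ satisfies the group constraints.

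Consider a set $S(a',B')$, where $a'$ has length $m'$. Whenever $a'_i\ne g(i)$, the set $I$ omits an element of $U_i-(i,a_i')$. Hence

$$
|I\cap S(a',B')|\le m'(q-1)-\mathrm{err}(g,a')+\min\{|B'|,\lambda(g)\},
$$

which is at most the cost of this set. Thus $I$ is a packing, and

$$
(3.8)\qquad \nu(X)\ge\Omega+\min\{s,\lambda(g)\}-\mathrm{err}(g,a).
$$

If $(a,s)$ has a dominant polynomial, then (3.7) and (3.8) give $\nu^*(X)=\nu(X)$.

Otherwise $\beta(a,s)=\beta_0(m)$. Let $w$ be a good polynomial of degree less than $t$. The indices $1,\dots,N$ are distinct and nonzero in $\mathbb F_q$. Interpolation therefore gives $h$ of degree less than $m$ such that $g=w+z^th$ has no errors on $a$. This $g$ is good and has level at least $t-\lceil m/k\rceil=\beta_0(m)-1$. Now (3.7) and (3.8) give $\nu^*(X)\le\nu(X)+1$.

For $X=U$ and $g=w$, both bounds equal $N(q-1)+t$. ∎

LEMMA 3.4. *From any packing $I$ with $|I|\ge N(q-1)+2$, a satisfying assignment of $\varphi$ can be computed in polynomial time.*

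*Proof.* Let $I$ have word $a$ of length $m$, and put $s=|I\cap B|$. A packing contains no whole group, so each of the other $N-m$ groups has at least two omitted elements. The size of $I$ then forces $s\ge N-m+2$, and in particular $m\ge1$.

Since $S(a,I\cap B)\subseteq I$, the constraint of this set gives

$$
\beta(a,s)\ge s\ge N-m+2>1+(N-m)/k\ge\beta_0(m).
$$

A dominant polynomial therefore exists. We find it by Lemma 3.1 and read off its first $t$ coefficients. ∎

THEOREM 3.1. *The programs $\mathcal P_\varphi$ have a polynomial time ratio oracle. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm, given $\varphi$, finds a packing of size at least $\nu(U)-n^{1/4}/3$ whenever $\mathcal P_\varphi$ has gap at most one.*

*Proof.* The oracle is given by Lemma 3.2. Run a supposed algorithm on $\varphi$ up to its time bound, try to decode its output by Lemma 3.4, and accept only if this produces a satisfying assignment.

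If $\varphi$ is satisfiable, the gap is at most one by Lemma 3.3. Since $n\le19t^4$ and $t\ge7$, we have $n^{1/4}/3\le t-2$. The output then has at least $N(q-1)+2$ elements, and decoding succeeds. This decides satisfiability. ∎

The promise can be traded for the assumption used in [7]. Let $\varphi$ range over the Cook–Levin formulas of a total NP search problem. Then every program in the family has gap at most one, and finding such packings solves the search problem.

## 4 The optimal loss for oracle algorithms

We first show that a gap of one still allows a relative error tending to zero. Logarithms in this section have base 2.

PROPOSITION 4.1. *If the gap is at most one and $L\ge4\log(9n)$, a packing of size at least $\nu(U)-10n/L-2$ can be found with $2^Ln^{O(1)}$ oracle calls and operations.*

*Proof.* Running [5, Theorem 2.1] on $X$ with $\alpha=1/(2n)$ and rounding the cost down gives a value $f(X)\in\{\nu(X),\nu(X)+1\}$.

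Start with $X=U$. Put $h=|X|-f(X)$ and, if $h\ge1$, put $d=\lfloor L/\log(9n/h)\rfloor\ge4$. While $h\ge1$ and $h\ge d$, split $X$ into $\lfloor h/d\rfloor$ blocks of size at most $3nd/h$. Each block has at most $(9n/h)^d\le2^L$ subsets $D$ of size $d$. Among all these subsets, delete one that maximizes $f(X-D)$.

At least $h$ elements of $X$ lie outside a fixed maximum packing of $X$, so some block contains $d$ of them. Hence $f$ drops by at most one, and $h$ drops by at least $d-1\ge L/(2\log(9n/h))$. Every step except possibly the last thus lowers $\int_0^h\log(9n/x)\,dx$ by at least $L/2$. This integral is initially less than $5n$, so there are at most $10n/L+1$ steps.

At the end, a maximum packing of $X$ omits at most $h+1$ elements, and $h\le0$ or $h<d$. There are at most $(n+1)2^L$ candidates, and one oracle call tests each. The best has size at least $f(X)-1\ge\nu(U)-10n/L-2$. ∎

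THEOREM 4.1. *Let $n$ be sufficiently large and $Q\ge n$. For every randomized algorithm that accesses the program only through $Q$ oracle calls, there is a program with gap at most one on which it finds a packing of size greater than $\nu(U)-n/(10\log Q)+2$ with probability at most $0.03$.*

*Proof.* Put $N=\lfloor n/3\rfloor$ and $k=2\lceil\log(200Q)\rceil\le3\log Q$. We may assume $k\le2N$, since otherwise no packing has the stated size.

Let $U$ consist of $N$ pairs and a remainder $B$. For $X\subseteq U$, let $h(X)$ count the pairs that $X$ meets, and let $d(X)$ count those in which it has zero or two elements. Put

$$
b(X)=\lfloor d(X)/k+1/2\rfloor,\qquad c^0(X)=h(X)+\min\{|X\cap B|,b(X)\}.
$$

Give each transversal $Y$ of the pairs an independent integer level with $\Pr[\lambda(Y)\ge j]=2^{-kj}$ for $j\ge0$. Define

$$
\rho(X)=\max_Y\bigl(|X\cap Y|+\min\{|X\cap B|,\lambda(Y)\}\bigr).
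$$

The program contains every nonempty set $S$, at cost $c_S=\max\{c^0(S),\rho(S)\}$. The oracle breaks ties by a fixed order. A transversal $Y$ together with at most $\lambda(Y)$ elements of $B$ is a packing, so $\rho(X)\le\nu(X)\le\nu^*(X)\le c_X$.

Fix $X$ and write $h,d,b$ for its three parameters. There are $2^d$ transversals with $|X\cap Y|=h$, and $k(b-1)\le d-k/2$. Hence

$$
\Pr[\rho(X)<c^0(X)-1]\le\exp(-2^{k/2})\le\exp(-200n).
$$

With probability at least $0.99$, this happens for no $X$. In that event the gap is at most one and $\nu(U)\ge N+N/k-3/2$.

In the other direction, a transversal with $|X\cap Y|=h-u$ can cause $\rho(X)>c^0(X)$ only if its level is at least $b+1+u$. There are at most $2^dN^u$ such transversals, and $k(b+1)>d+k/2$. Therefore

$$
(4.9)\qquad \Pr[c_X\ne c^0(X)]\le2^{-k/2}\sum_{u\ge0}(N2^{-k})^u\le\frac1{100Q}.
$$

Fix the coins of the algorithm and run it against the costs $c^0$. This determines at most $Q$ answers and an output $I$. By (4.9), with probability at least $0.98$ none of these sets has its cost raised in $c$. Since $c\ge c^0$, each answer is then still the first minimizer, so the run against $c$ is identical.

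If moreover $I$ is a packing, then $|I|\le c^0(I)$. This forces $I$ to contain no whole pair, and so $|I|\le N-d(I)+b(I)\le N$.

Conditional on the event of probability $0.99$ above, the algorithm thus finds a packing larger than $N$ with probability at most $0.02/0.99<0.03$. By averaging, the same holds for some fixed program in that event. Finally, $N/k\ge n/(10\log Q)$. ∎

## Final remarks

The method of [5] uses integrality twice, and we have located the limit of each use. Exact solution of the odd cycle program becomes general linear programming after one added edge. For general packing programs, the passage from counting to constructing becomes NP-hard as soon as the gap reaches one. Neither result bounds the running time on t-perfect graphs themselves.

Two questions remain. We do not know whether the exponent $1/4$ in Theorem 3.1 can be raised towards the exponent 1 of Section 4. Nor do we know the complexity of the stable set problem on graphs whose odd cycle program has gap at most one.
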